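# An alternating direction method with interior-point complexity for structured monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose an alternating direction method for variational inequalities in $N$ variables that consist of linearly coupled maximal monotone blocks. The predictor averages proximal block subproblems over Gaussian perturbations. The corrector solves one linear system and updates the proximal matrices, which are positive definite but need not be symmetric. We assume that there is a primal–dual solution of norm at most a known number $D$. With exact averages, the method reaches the residual $\varepsilon D$ in $O(\sqrt N\log(N/\varepsilon))$ iterations, with an absolute constant. An inexact randomized version uses finitely many subproblems and loses one logarithmic factor. For blocks of bounded size it needs, up to logarithmic factors, $N\log(1/\varepsilon)$ subproblems and $N^{2.372}\log(1/\varepsilon)$ real-number operations. This matches the bound of Cohen, Lee and Song for linear programming. No smoothness, strong monotonicity, error bound, Slater point or barrier function is required.

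## 1. Introduction

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Given block sizes $n_1,\dots,n_m$, put $N=\sum_i n_i$ and $d=\max_i n_i$. For $A\in\mathbb R^{l\times N}$ and $b\in\mathbb R^l$, define
$$\Omega=\{x=(x_1,\dots,x_m):\ x_i\in\mathbb R^{n_i}_+,\ Ax=b\}.$$
The structured variational inequality asks for $x\in\Omega$ such that
$$\sum_{i=1}^m (x_i'-x_i)^\top f_i(x_i)\ge0\qquad\forall x'\in\Omega,\tag{1.1}$$
where the $f_i$ are continuous and monotone. Let $T_i$ be the sum of $f_i$ and the normal cone of the orthant, and introduce a multiplier $\lambda$. Then (1.1) is the case $M=0$ of the problem
$$g_i\in T_i(x_i)\quad(1\le i\le m),\qquad g+Mx=A^\top\lambda,\qquad Ax=b.\tag{1.2}$$
We study (1.2) for arbitrary maximal monotone $T_i$ and any matrix $M$ with $M+M^\top\succeq0$. Put
$$\Gamma=\{(x,g):g_i\in T_i(x_i)\ \forall i\},\qquad \Lambda=\{(x,g):Ax=b,\ g+Mx\in\operatorname{range}A^\top\}.$$
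The *residual* of a point of $\Gamma$ is its distance to $\Lambda$. A residual $r$ gives $|Ax-b|\le\|A\|r$ and $|g+Mx-A^\top\lambda|\le(1+\|M\|)r$ for some $\lambda$.

Alternating direction methods (ADM) [10, 18] reduce (1.2) to linear algebra and block subproblems
$$\text{find }x_i\text{ with }\ e\in T_i(x_i)+Wx_i,\qquad W+W^\top\succ0.\tag{1.3}$$
Much work concerns the choice of the regularization. Variable penalty and proximal matrices are studied in [12, 15], and metric selection under smoothness and strong convexity in [11]. The logarithmic-quadratic term of [2] keeps the iterates interior. Bnouhachem and Rassias [3] use a square-quadratic term for the same purpose and obtain an ergodic $O(1/t)$ rate for (1.1) with three blocks. Under monotonicity alone, such guarantees are polynomial in $1/\varepsilon$.

Bounds polynomial in $\log(1/\varepsilon)$ come from two other families.

Cutting-plane methods apply to general monotone operators [21, 24]. They call every block about $N\log(1/\varepsilon)$ times, and the fast implementation in [14] takes about $N^3$ operations.

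Interior-point methods take $O(\sqrt N\log(1/\varepsilon))$ Newton steps, but they need the operator to be compatible with a barrier or to satisfy a scaled Lipschitz condition [1, 22]. For convex minimization with small blocks and given barriers, they run as fast as linear programming [6, 16]. A nearly linear number of subgradient calls also suffices in that setting [7]. These last results use epigraphs. A monotone operator can be given an epigraph through its Fitzpatrick function [9], but evaluating this function is a nonconcave maximization over the whole graph.

We show that an ADM attains interior-point complexity for all maximal monotone blocks if it learns its proximal matrices from randomly perturbed subproblems. Suppose that $\Gamma\cap\Lambda$ contains a point of norm at most $D$, and that (1.3) can be solved for nonsymmetric $W$. We prove the following.

* With exact Gaussian averages, the residual $\varepsilon D$ is reached in $O(\sqrt N\log(N/\varepsilon))$ iterations, each with one linear system (Theorem 5.1). The number and sizes of the blocks are arbitrary.
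* With sampled averages and fixed $d$, the number of subproblems is nearly linear in $N$. The remaining work is that of the linear programming algorithm of [6] (Theorem 5.3).
* For fixed $d$ and continuous monotone maps on bounded boxes, evaluations of the maps can replace the subproblems (Corollary 5.4).

To our knowledge, no bound below $N^3$ operations was known for (1.2) under monotonicity alone, even for $d=2$. Operations are counted in the real-number model. For large blocks, the sampled method solves many subproblems per iteration.

The analysis rests on Minty's parametrization [20] and the Hermite expansion. Smoothing by convolution is familiar from complementarity theory [5]. Our centering condition was suggested by barycentric extension [8], canonical barriers [13] and maximal spacelike submanifolds [23], although no result of those papers is used. The hyperbolic cosine potential, the dyadic refresh rule and the inverse maintenance are adapted from robust interior-point methods [4, 6, 16, 17].

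## 2. Alternating direction method with Gaussian regularization

Throughout, $0<\varepsilon\le1/10$ and the following assumptions hold.

**Assumption 2.1.** Each $T_i$ is maximal monotone on $\mathbb R^{n_i}$, $M+M^\top\succeq0$, and $A$ has full row rank.

**Assumption 2.2.** A number $D>0$ is known such that $\Gamma\cap\Lambda$ contains a point $z^*$ with $|z^*|\le D$.

We use the orthogonal coordinates $u=(x+g)/\sqrt2$, $v=(x-g)/\sqrt2$ and the form
$$q(u,v)=|u|^2-|v|^2=2x^\top g.$$
By Minty's theorem [20], the maximal sets on which $q(y-y')\ge0$ are exactly the graphs of everywhere defined nonexpansive maps $u\mapsto v$. Hence $\Gamma=\{(u,S(u))\}$, where $S(u)=(S_i(u_i))_i$ and each $S_i$ is nonexpansive. For $0\le\theta<1$ put
$$\Gamma_\theta=\{(u,\theta S(u)):u\in\mathbb R^N\},\qquad \tau=1-\theta .$$
The direction space $\Lambda_0$ of $\Lambda$ has dimension $N$, and $q=-2x^\top Mx\le0$ on it. Therefore $\Lambda=\{(Rv+r_0,v):v\in\mathbb R^N\}$ with $\|R\|\le1$.

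A *frame* is a block diagonal linear map $\Phi=(\Phi_i)$ in which each $\Phi_i$ acts on $\mathbb R^{n_i}\times\mathbb R^{n_i}$ and preserves $q$. Since $q\le0$ on $\Phi^{-1}\Lambda_0$, each $k\in\mathbb R^N$ determines a unique $h$ with
$$\Phi(h,k)\in\Lambda_0,\qquad\text{and then }|h|\le|k|.\tag{2.1}$$
Finding $h$ is one linear system.

A *state* is a tuple $(z,\Phi,\sigma,\theta)$ with $z\in\Lambda$ and $\sigma>0$. Its *local map* $G(\xi)=(G_i(\xi_i))_i$ is defined by
$$y(\xi):=z+\sigma\Phi(\xi,G(\xi))\in\Gamma_\theta.\tag{2.2}$$
Translations, dilations and frames preserve maximal monotonicity, so each $G_i$ is everywhere defined and nonexpansive.

For $\theta>0$, one value of $G_i$ costs one subproblem (1.3). Indeed, (2.2) asks for the point of the graph of $T_i$ on an affine plane with direction space
$$\{(u,v/\theta):(u,v)=\Phi_i(0,w),\ w\in\mathbb R^{n_i}\}.\tag{2.3}$$
The form $q$ is negative definite on (2.3). So the plane has the form $g_i=e-Wx_i$ with $W+W^\top\succ0$. Only $e$ depends on $\xi_i$.

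From now on $\xi$ is a standard Gaussian vector, and $\|\psi\|_2=(\mathbb E|\psi(\xi)|^2)^{1/2}$. The *defect* of a state is $\rho=(\rho_i)_i$, where
$$\rho_i=(a_i,J_i),\qquad a_i=\mathbb E\,G_i(\xi_i),\qquad J_i=\mathbb E\,G_i(\xi_i)\xi_i^\top .$$
We measure such tuples in the Hilbert norm
$$\|\rho_i\|_*^2=\tfrac32|a_i|^2+\|J_i\|_F^2,\qquad \|\rho\|_*^2=\sum_i\|\rho_i\|_*^2 .$$
Put $\eta=10^{-4}$. A state is *admissible* if $\|\rho_i\|_*\le\eta$ for all $i$.

For a square matrix $K$ with $\|K\|\le1/2$, put
$$\mathcal K(u,v)=(K^\top v,Ku),\qquad \Theta(K)=(I-\mathcal K/2)^{-1}(I+\mathcal K/2).$$
The map $\mathcal K$ is skew with respect to $q$, so $\Theta(K)$ preserves $q$. We also have $\Theta(K)^{-1}=\Theta(-K)$ and $\Theta(K)-I-\mathcal K=(I-\mathcal K/2)^{-1}\mathcal K^2/2$. Hence
$$\|\Theta(K)-I\|\le2\|K\|,\qquad \|\Theta(K)-I-\mathcal K\|_F\le\|K\|_F^2.\tag{2.4}$$

The method uses two operations. A *correction* by $\Delta=(k_i,K_i)_i$ finds $h$ from (2.1) and sets
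$$z^+=z+\sigma\Phi(h,k),\qquad \Phi_i^+=\Phi_i\Theta(K_i).\tag{2.5}$$
A *parameter update* of size $\delta$ multiplies $\tau$ by $1-\delta$ if $\tau>\varepsilon/10$. Otherwise it multiplies $\sigma$ by $1-\delta$. With these two operations we associate, respectively,
$$s_i=|h_i|+|k_i|+\|K_i\|_F,\qquad \chi_i=\sqrt{n_i}+\sqrt\tau\,|z_i|/D ,$$
where $\chi_i$ is evaluated just before the update.

Both algorithms below start from
$$z=(r_0,0),\qquad\Phi=I,\qquad\sigma=D,\qquad\theta=0,$$
where $G\equiv0$ and $\rho=0$. They stop when
$$\tau\le\varepsilon/10\quad\text{and}\quad\sigma\sqrt{N/\tau}\le\varepsilon D/30.\tag{2.6}$$
They then compute $y(0)=(u,\theta S(u))$ and return $(u,S(u))\in\Gamma$.

**Algorithm 2.1** (exact averages).

*Prediction step.* Compute $\rho$.

*Correction step.* Correct by $\Delta=\rho$. Then make a parameter update of size $\delta=\eta/(10^4\sqrt N)$.

For the inexact version, put
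$$\kappa=2\eta^{-1}\log(4m),\qquad\gamma=\frac1{400\kappa},\qquad L=1+\lceil\log_4m\rceil,$$
and define $w(\rho)_i=\sinh(\kappa\|\rho_i\|_*)\,\rho_i/\|\rho_i\|_*$. Here and below, $0/0=0$.

**Algorithm 2.2** (inexact version), for $t=0,1,\dots$

*Prediction step.* If $2^L$ divides $t$, select all blocks. Otherwise select each block $i$ such that, for some $0\le j<L$ with $2^j\mid t$,
$$\ell_i^{t-2^j}+\dots+\ell_i^{t-1}>\gamma/(4L).\tag{2.7}$$
*Refresh* each selected block: store $\bar\Phi_i=\Phi_i$ and an estimate $\tilde\rho_i$ with
$$\|\tilde\rho_i-\rho_i\|_*\le\gamma/2.\tag{2.8}$$

*Correction step.* Put $\Delta=(k,K)=\gamma\,w(\tilde\rho)/\|w(\tilde\rho)\|_*$. Solve $\bar\Phi(\bar h,k)\in\Lambda_0$ for $\bar h$, and set
$$z^+=z+\sigma\bar\Phi(\bar h,k),\qquad\Phi_i^+=\Phi_i\Theta(K_i).$$
This is the correction (2.5) by $\hat\Delta=(\hat k,K)$, where $(h,\hat k)=\Phi^{-1}\bar\Phi(\bar h,k)$. Make a parameter update of size $\delta=\gamma/(10^4\sqrt N)$. Record $\ell_i^t=5s_i+21\delta\chi_i$, with $s_i$ computed for $\hat\Delta$.

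**Remark 2.1.** Take $\theta=1$, keep $\Phi=I$, and replace the average $a$ by $G(0)$. Then (2.5) becomes $v^+=S(u)$, $u^+=Rv^++r_0$, which is the Peaceman–Rachford iteration [18]. The new features are the averaging and the use of $J_i$ to update the proximal matrices.

The analysis needs three Gaussian estimates.

**Lemma 2.2.** *Every square integrable map $\psi$ satisfies*
$$|\mathbb E\psi|^2+\|\mathbb E\psi\,\xi^\top\|_F^2\le\|\psi\|_2^2.\tag{2.9}$$
*If $G:\mathbb R^n\to\mathbb R^n$ is nonexpansive, $a=\mathbb EG$ and $J=\mathbb EG\,\xi^\top$, then*
$$\operatorname{Cov}G(\xi)\preceq\tfrac12(I+JJ^\top)\preceq I,\tag{2.10}$$
$$|\mathbb EG(\xi+h)-a-Jh|\le|h|^2\qquad(|h|\le1).\tag{2.11}$$

**Proof.** Inequality (2.9) is Bessel's inequality.

Fix a unit vector $w$. Let $c_j$ be the squared norm of the component of Hermite degree $j$ of the function $w^\top G$. Then $c_1=|J^\top w|^2$ and $\sum_j jc_j=\mathbb E|\nabla(w^\top G)|^2\le1$. Thus $2\sum_{j\ge1}c_j\le1+c_1\le2$, which is (2.10).

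The vector in (2.11) equals
$$\mathbb E\big[(G(\xi)-a)\big(e^{h^\top\xi-|h|^2/2}-1-h^\top\xi\big)\big].$$
The scalar factor has second moment $e^{|h|^2}-1-|h|^2\le|h|^4$. Pair the vector with a unit vector, and apply the Cauchy–Schwarz inequality and (2.10). □

## 3. Basic results

The first theorem is the central estimate. It shows that a correction contracts the defect by a factor independent of the operators and of the dimension. The gain comes from the factor $1/2$ in (2.10).

**Theorem 3.1.** *Let an admissible state be corrected by $\Delta$, where $\|\Delta\|_*\le\eta$. Then the new defect satisfies*
$$\|\rho^+-\rho+\Delta\|_*\le0.9\|\Delta\|_*.\tag{3.1}$$
*Moreover, $\|\rho_i^+-\rho_i\|_*\le5s_i$ and $\sum_is_i^2\le4\|\Delta\|_*^2$.*

**Proof.** By (2.1),
$$\sum_is_i^2\le3\Big(2|k|^2+\sum_i\|K_i\|_F^2\Big)\le4\|\Delta\|_*^2.$$
Fix a block and drop its index. The numbers $|a|$, $\|J\|_F$, $|h|$, $|k|$ and $\|K\|_F$ are all at most $\eta$.

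By (2.2) and (2.5), the point $(h,k)+\Theta(K)(\xi,G^+(\xi))$ lies on the graph of $G$. Put
$$(e_1,e_2)=(\Theta(K)-I-\mathcal K)(\xi,G^+(\xi)),\qquad \phi=h+K^\top G^+(\xi)+e_1 .$$
Then
$$G^+(\xi)-G(\xi)+k+K\xi=G(\xi+\phi)-G(\xi)-e_2.\tag{3.2}$$
From (2.10) and (2.4),
$$\|K^\top G^+\|_2\le\|K\|_F(1+|a^+|),\qquad \|e_1\|_2,\ \|e_2\|_2\le\|K\|_F^2(2+|a^+|).$$
Since $G$ is nonexpansive, (3.2) gives $\|G^+-G\|_2\le3s(1+|a^+|)$. As $s\le3\eta$, we have $|a^+|\le\eta+9\eta(1+|a^+|)$. It follows that
$$|a^+|\le11\eta,\quad\|G^+-G\|_2\le4s,\quad\|J^+\|_F\le13\eta,\quad\|e_1\|_2,\ \|e_2\|_2\le3\eta s .$$
By (2.9), $\|\rho^+-\rho\|_*\le\sqrt{3/2}\cdot4s\le5s$ for this block.

Now use the first inequality in (2.10) for $G^+$:
$$\|K^\top(G^+-a^+)\|_2\le(1+13\eta)\|K\|_F/\sqrt2\le\|K\|_F/\sqrt2+10\eta s .$$
This random vector has mean zero, so it is orthogonal in $L^2$ to the constant $h$. Also $\|K^\top a^++e_1\|_2\le14\eta s$. Hence
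$$\|\phi\|_2\le\big(|h|^2+\tfrac12\|K\|_F^2\big)^{1/2}+24\eta s,\qquad\|\phi-h\|_2\le\|K\|_F/\sqrt2+24\eta s .$$

The two moments of the left side of (3.2) are $\hat a=a^+-a+k$ and $\hat J=J^+-J+K$. By (2.9),
$$\big(|\hat a|^2+\|\hat J\|_F^2\big)^{1/2}\le\big(|h|^2+\tfrac12\|K\|_F^2\big)^{1/2}+30\eta s.\tag{3.3}$$
To bound $\hat a$ alone, add and subtract $G(\xi+h)$ on the right side of (3.2). By (2.11),
$$|\hat a|\le\|\phi-h\|_2+|Jh|+|h|^2+\|e_2\|_2\le\|K\|_F/\sqrt2+30\eta s.\tag{3.4}$$
We have $\|(\hat a,\hat J)\|_*^2=(|\hat a|^2+\|\hat J\|_F^2)+\frac12|\hat a|^2$. So (3.3), (3.4) and the triangle inequality give
$$\|(\hat a,\hat J)\|_*\le\big(|h|^2+\tfrac34\|K\|_F^2\big)^{1/2}+37\eta s .$$

Finally, combine the blocks by Minkowski's inequality. For the full vectors, $|h|^2\le|k|^2\le\frac34\cdot\frac32|k|^2$. Therefore
$$\|\rho^+-\rho+\Delta\|_*\le(\sqrt3/2+74\eta)\|\Delta\|_*\le0.9\|\Delta\|_* .\qquad\square$$

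Admissibility also controls the frame, the iterate and the residual.

**Theorem 3.2.** *At an admissible state,*
$$\|\Phi\|=\|\Phi^{-1}\|\le2/\sqrt\tau,\qquad\|y_i-z_i\|_2\le4\sigma\sqrt{n_i/\tau},\qquad|z|\le3D+6\sigma\sqrt{N/\tau}.\tag{3.5}$$
*If $y(0)=(u,\theta S(u))$, then the residual of $(u,S(u))$ is at most $5\tau D+14\sigma\sqrt{N/\tau}$.*

**Proof.** Since $(1-\theta^2)/(1+\theta^2)\ge\tau$, any two points of $\Gamma_\theta$ satisfy
$$\tau|y-y'|^2\le q(y-y').\tag{3.6}$$
The same holds in each block.

*The frame.* Fix a block and drop its index. By (3.6),
$$|\Phi(tw,G(\xi+tw)-G(\xi))|\le t|w|/\sqrt\tau\qquad(t>0).$$
Take expectations, divide by $t$ and let $t\to0$. By (2.11), $|\Phi(w,Jw)|\le|w|/\sqrt\tau$.

Let $\Sigma=\operatorname{diag}(I,-I)$. We have $\Phi^{-1}=\Sigma\Phi^\top\Sigma$, so $\|\Phi^{-1}\|=\|\Phi\|$. The four submatrices of $\Phi$ therefore satisfy
$$\Phi_{11}^\top\Phi_{11}=I+\Phi_{21}^\top\Phi_{21},\quad\Phi_{11}\Phi_{11}^\top=I+\Phi_{12}\Phi_{12}^\top,\quad\Phi_{22}^\top\Phi_{22}=I+\Phi_{12}^\top\Phi_{12}.$$
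Thus $\|\Phi_{12}\|=\|\Phi_{21}\|$, and the maps $\Phi(\cdot,0)$ and $\Phi(0,\cdot)$ have the same norm $\nu=(1+2\|\Phi_{12}\|^2)^{1/2}$. The preceding estimate gives $\nu\le\tau^{-1/2}+\eta\nu$. Hence $\|\Phi\|\le\sqrt2\,\nu\le2/\sqrt\tau$.

By (2.10), $\|G_i\|_2^2\le2n_i$. This gives the second bound in (3.5).

*The iterate.* Write $z^*=(u^*,v^*)$. The contraction $u\mapsto\theta RS(u)+r_0$ has a fixed point $u_\theta$, and $z_\theta=(u_\theta,\theta S(u_\theta))$ lies in $\Gamma_\theta\cap\Lambda$. From
$$|u_\theta-u^*|\le\theta|u_\theta-u^*|+\tau|v^*|$$
we get $|u_\theta-u^*|\le D$, and so $|z_\theta|\le3D$.

Write $z_\theta=z+\sigma\Phi(\bar u,\bar v)$. Then $\bar v=G(\bar u)$, and $|\bar u|\le|\bar v|$ by (2.1). Put $a_i(h)=\mathbb EG_i(\xi_i+h)$. Nonexpansiveness and Jensen's inequality give
$$|a_i(h)-\bar v_i|^2\le n_i+|h-\bar u_i|^2 .$$
With $h=0$, this yields $|\bar v_i|\le|\bar u_i|+2n_i$. Next choose $h$ with $|h|=1/4$ and $h^\top\bar u_i=|\bar u_i|/4$. Then $|a_i(h)|\le1/8$ by (2.11), so
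$$|\bar u_i|^2-|\bar v_i|^2\ge\tfrac12|\bar u_i|-\tfrac14|\bar v_i|-n_i-\tfrac1{16}\ge\tfrac14|\bar v_i|-3n_i .$$
Summing over $i$ gives $\sum_i|\bar v_i|\le12N$. By (3.6) and Jensen's inequality,
$$\tau\|y-z_\theta\|_2^2\le\sigma^2\big(N+|\bar u|^2-|a-\bar v|^2\big)\le\sigma^2(N+2a^\top\bar v)\le3N\sigma^2 .$$
Together with $\|y-z\|_2\le4\sigma\sqrt{N/\tau}$, this proves the third bound in (3.5).

*The residual.* We have $|G(0)|\le|a|+\sqrt N\le2\sqrt N$, so $|y(0)-z|\le4\sigma\sqrt{N/\tau}$. Also $|S(0)|\le|u^*|+|v^*|\le2D$. Hence
$$|S(u)|\le2D+|y(0)|\le5D+10\sigma\sqrt{N/\tau}.$$
Since $z\in\Lambda$, the residual is at most $|y(0)-z|+\tau|S(u)|$, and the claim follows. □

**Theorem 3.3.** *Consider an admissible state with $\sigma\le D$, and with $\sigma=D$ if $\tau>\varepsilon/10$. A parameter update of size $\delta\le1/2$ satisfies*
$$\|\rho_i^+-\rho_i\|_*\le21\delta\chi_i,\qquad\|\rho^+-\rho\|_*\le21\delta|\chi|\le210\,\delta\sqrt N .$$

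**Proof.** If $\sigma$ is updated, then $(1-\delta)G^+(\xi)=G((1-\delta)\xi)$. Hence
$$\|G_i^+-G_i\|_2\le2\delta(\|\xi_i\|_2+\|G_i\|_2)\le5\delta\sqrt{n_i}.$$

Suppose that $\tau$ is updated, and write $y_i(\xi_i)=(u_i,\theta S_i(u_i))$. Adding $(0,\delta\tau S_i(u_i))$ moves this point onto the new graph. So $(\xi_i,G_i(\xi_i))+\zeta$ lies on the graph of $G_i^+$, where
$$\zeta=\delta\tau D^{-1}\Phi_i^{-1}(0,S_i(u_i)).$$
Since $G_i^+$ is nonexpansive, $|G_i^+(\xi_i)-G_i(\xi_i)|\le\sqrt2|\zeta|$. From $|S_i(0)|\le2D$ and (3.5),
$$\|\zeta\|_2\le2\delta\sqrt\tau\,\big(2+|z_i|/D+4\sqrt{n_i/\tau}\big)\le12\delta\chi_i .$$

In both cases (2.9) gives the first claim, because $12\sqrt3<21$. By (3.5), $|\chi|\le\sqrt N+\sqrt\tau|z|/D\le10\sqrt N$, which gives the second. □

## 4. Convergence of the proposed method

We first check that the stored data in Algorithm 2.2 remain accurate.

**Lemma 4.1.** *Suppose that all operations before iteration $t$ were applied at admissible states, that their corrections had norm at most $\eta$, and that (2.8) held at every refresh. Then, after the prediction step of iteration $t$,*
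$$\|\tilde\rho_i-\rho_i\|_*\le\gamma,\qquad\|\Phi_i^{-1}\bar\Phi_i-I\|\le2\gamma\qquad\text{for all }i.$$

**Proof.** Let $t_0\le t$ be the last refresh of block $i$. No multiple of $2^L$ lies in $(t_0,t]$. So $[t_0,t)$ is a disjoint union of at most $2L$ dyadic intervals of length less than $2^L$. Each was tested in (2.7) at its right endpoint, and the block was not selected. Hence
$$\ell_i^{t_0}+\dots+\ell_i^{t-1}\le\gamma/2 .$$
By Theorems 3.1 and 3.3, $\rho_i$ has changed by at most $\gamma/2$. The first claim now follows from (2.8).

The matrix $\Phi_i^{-1}\bar\Phi_i$ is a product of factors $\Theta(-K_i)$ for which the norms $\|K_i\|$ sum to at most $\gamma/2$. By (2.4), it is within $e^\gamma-1\le2\gamma$ of $I$. □

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, Algorithm 2.1 visits only admissible states and returns a point of $\Gamma$ with residual at most $\varepsilon D$. The same holds for Algorithm 2.2 if (2.8) is met at every refresh. In that case $|\ell^t|\le11\gamma$ for all $t$.*

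**Proof.** The parameters decrease geometrically, so (2.6) is eventually met. If the last state is admissible, Theorem 3.2 gives the residual bound. It remains to prove admissibility.

For Algorithm 2.1, suppose that $\|\rho\|_*\le\eta$. The correction leaves a defect of norm at most $0.9\eta$, and the parameter update adds at most $0.021\eta$. The claim follows by induction.

For Algorithm 2.2, we show by induction that
$$\Psi(\rho):=\sum_i\cosh(\kappa\|\rho_i\|_*)\le2m\tag{4.1}$$
at the start of each iteration. This holds initially, and it implies $\|\rho_i\|_*\le\eta/2$.

Lemma 4.1 and $|\bar h|\le|k|$ give $\|\hat\Delta-\Delta\|_*\le3\gamma^2$. By Theorem 3.1, the defect after the correction is within $0.91\gamma$ of $\rho-\Delta$. In particular, that state is admissible. By Theorem 3.3, the defect $\rho'$ at the end of the iteration satisfies
$$\rho'=\rho-\Delta+E,\qquad\|E\|_*\le0.95\gamma.\tag{4.2}$$
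The same two theorems give $|\ell^t|\le10\|\hat\Delta\|_*+210\delta\sqrt N\le11\gamma$.

Put $\beta=\kappa\gamma=1/400$, $c_i=\cosh(\kappa\|\rho_i\|_*)$, $w=w(\rho)$ and $\tilde w=w(\tilde\rho)$. The gradient of $\Psi$ is $\kappa w$. Within distance $r$ of $\rho_i$, the Hessian of the $i$th term has norm at most $\kappa^2e^{\kappa r}c_i$. Lemma 4.1 therefore gives $\|\tilde w-w\|_*\le2\beta|c|$, and so
$$\langle w,\Delta\rangle_*\ge\gamma(\|w\|_*-2\|\tilde w-w\|_*)\ge\gamma(\|w\|_*-4\beta|c|).$$
Since $\|\rho'-\rho\|_*\le2\gamma$, Taylor's formula and (4.2) yield
$$\Psi(\rho')-\Psi(\rho)\le\beta\big(-0.05\|w\|_*+4\beta|c|\big)+3\beta^2|c| .$$
Now $\|w\|_*\ge|c|-\sqrt m$, $7\beta\le1/40$ and $|c|\ge\Psi(\rho)/\sqrt m$. Hence
$$\Psi(\rho')-\Psi(\rho)\le\frac{\beta}{40\sqrt m}\big(2m-\Psi(\rho)\big),$$
which preserves (4.1). □

## 5. Convergence rate

**Theorem 5.1.** *Under Assumptions 2.1 and 2.2, Algorithm 2.1 reaches the residual $\varepsilon D$ in*
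$$O\big(\sqrt N\log(N/\varepsilon)\big)$$
*iterations. If (2.8) is met at every refresh, Algorithm 2.2 does so in*
$$t_*=O\big(\sqrt N\log(2m)\log(N/\varepsilon)\big)$$
*iterations. The constants are absolute.*

**Proof.** The parameter $\tau$ falls from $1$ to a value in $[\varepsilon/20,\varepsilon/10]$. Then $\sigma/D$ falls from $1$ to order $\varepsilon^{3/2}N^{-1/2}$. This takes $O(\delta^{-1}\log(N/\varepsilon))$ updates. Apply Theorem 4.2. □

We now meet (2.8) by sampling and count the total work. Fix a failure probability $p\le1/10$. The symbol $\tilde O$ hides powers of $\log(2N)$, $\log(1/p)$ and $\log\log(1/\varepsilon)$. An *operation* is a real arithmetic operation, comparison, square root, exponential, logarithm or Gaussian draw.

**Lemma 5.2.** *At an admissible state, (2.8) can be met with probability at least $1-p'$, where $p'\le1/2$, from $O(n_i^2\gamma^{-2}\log(1/p'))$ values of $G_i$ at independent Gaussian points. An error of $\gamma/(24+12|\xi_i|)$ in the value at $\xi_i$ is allowed.*

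**Proof.** The random pair $Y=(G_i(\xi_i),G_i(\xi_i)\xi_i^\top)$ has mean $\rho_i$. Since $|G_i(\xi_i)|\le2\sqrt{n_i}+|\xi_i|$, we have $\mathbb E\|Y\|_*^2=O(n_i^2)$. By Chebyshev's inequality, an average of $O(n_i^2\gamma^{-2})$ copies is within $\gamma/12$ of $\rho_i$ with probability at least $3/4$. The allowed errors add at most $\gamma/12$.

Form $O(\log(1/p'))$ independent averages. With probability at least $1-p'$, more than half are within $\gamma/6$ of $\rho_i$. Choose one that is within $\gamma/3$ of more than half of them. It is within $\gamma/2$ of $\rho_i$. □

Let $\omega(s)$ be the exponent of multiplying an $N\times N^s$ matrix by an $N^s\times N$ matrix. This function is convex [19]. Put $\omega=\omega(1)$, $\alpha=\sup\{s:\omega(s)=2\}$ and
$$\omega_*=\max\{\omega,\ (5-\alpha)/2,\ 13/6\}.$$
This is the exponent obtained for linear programming in [6]. The bounds $\omega<2.372$ and $\alpha>0.32$ of [25] give $\omega_*<2.372$.

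**Theorem 5.3.** *Let Assumptions 2.1 and 2.2 hold. With probability at least $1-p$, Algorithm 2.2 with sampled estimates returns a point of $\Gamma$ with residual at most $\varepsilon D$ after*
$$\tilde O\big(d^2\sqrt{mN}\,\log(1/\varepsilon)\big)$$
*subproblems (1.3) in total. If $d$ is fixed, the remaining work is*
$$\tilde O\big(N^{\omega_*+o(1)}\log(1/\varepsilon)\big)$$
*operations.*

**Proof.** Use Lemma 5.2 with fresh samples and $p'=p/(mt_*)$. Until the first failed estimate, all states are admissible. So, with probability at least $1-p$, no estimate fails and Theorem 4.2 applies. We work on this event.

*Subproblems.* Define the *level* of $t\ge1$ as the largest $j\le L$ with $2^j\mid t$. A sum of $2^j$ vectors $\ell^t$ has norm at most $11\cdot2^j\gamma$. Hence at most $(44\cdot2^jL)^2$ of its entries exceed $\gamma/(4L)$. Since $m\le4^L$, an iteration of level $j$ refreshes $O(4^jL^2)$ blocks. The total number of refreshes is therefore
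$$m+\sum_{j\le L}t_*2^{-j}\,O(4^jL^2)=O(m+t_*\sqrt m\,L^2).$$
Lemma 5.2 now gives the first bound.

*Operations.* Let $d$ be fixed. We obtain $R$ and $r_0$ in $N^{\omega+o(1)}$ operations by inverting the nonsingular system
$$(I+M)x-A^\top\lambda=\sqrt2\,v,\qquad Ax=b.$$
Apart from its linear system, each iteration costs $\tilde O(N)$ operations.

Let $\tilde k$ be the vector part of $w(\tilde\rho)$. Up to a scalar factor, the linear system is
$$u-\bar\Phi_{11}\bar h=\bar\Phi_{12}\tilde k,\qquad v-\bar\Phi_{21}\bar h=\bar\Phi_{22}\tilde k,\qquad u-Rv=0 .$$
Write it as $B\mathbf x=\mathbf f$. The matrix $B$ has order $3N$ and is nonsingular by (2.1). A refresh changes $O(1)$ entries of $B$ and $\mathbf f$, and nothing else changes them.

Suppose that $B_0^{-1}$ and $B_0^{-1}\mathbf f_0$ are stored and that $r$ entries have since changed. Then $B=B_0+UV^\top$, where $U$ and $V$ have at most $r$ columns, each with one nonzero entry. The identity
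$$B^{-1}=B_0^{-1}-B_0^{-1}U(I+V^\top B_0^{-1}U)^{-1}V^\top B_0^{-1}$$
gives $B^{-1}\mathbf f$ in $O(Nr+r^{\omega+o(1)})$ operations. For $r=\tilde O(N^s)$ with $s\le1$, it gives all of $B^{-1}$ in $\tilde O(N^{\omega(s)+o(1)})$ operations.

Put $s_0=\min\{\alpha,2/3\}$, and let $j_0$ be least with $4^{j_0}\ge N^{s_0}$. For large $N$ we have $j_0\le L$. Renew the stored data at every iteration of level at least $j_0$.

Between renewals, the number of changed entries is
$$\sum_{j<j_0}2^{j_0-j}\,O(4^jL^2)=\tilde O(N^{s_0}).$$
Since $\omega<5/2$, each such iteration costs $\tilde O(N^{5/3})$. Together they cost $\tilde O(N^{13/6}\log(1/\varepsilon))$.

For a level $j\ge j_0$, write $\min\{4^j,N\}=N^s$, so that $s\in[s_0,1]$. There are at most $t_*2^{-j}$ renewals of this level. Their total cost is
$$\tilde O\big(N^{\omega(s)+(1-s)/2+o(1)}\log(1/\varepsilon)\big).$$
By convexity, the exponent is largest at $s=s_0$ or $s=1$. There it equals $(5-s_0)/2$ or $\omega$, and both are at most $\omega_*$. Summing over the levels completes the proof. □

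For small blocks on boxes, the subproblems can themselves be solved cheaply. We use the following result of [21]. Let $F$ be a bounded monotone map on a box $X\subset\mathbb R^n$ with nonempty interior, and let $V=\sup_{x,x'\in X}F(x)^\top(x'-x)$. The ellipsoid method finds $\hat x\in X$ with
$$F(x')^\top(\hat x-x')\le\varepsilon'\qquad\forall x'\in X,\tag{5.1}$$
using a number of evaluations and operations polynomial in $n$ and $\log(2+V/\varepsilon')$.

**Corollary 5.4.** *In Theorem 5.3, let $d$ be fixed. Let each $T_i$ be the sum of a continuous monotone map $f_i$ and the normal cone of a box $X_i$ with nonempty interior. Suppose that $|x_i|\le D$ and $|f_i(x_i)|\le D$ on $X_i$. Then the subproblems can be replaced by $N\operatorname{polylog}(N/(\varepsilon p))$ evaluations of the $f_i$ and further operations. With probability at least $1-2p$, the output lies within $\varepsilon D$ of $\Gamma$ and within $2\varepsilon D$ of $\Lambda$.*

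**Proof.** Let $y=(u,v/\theta)$ belong to (2.3). By (3.5), $-q(y)\ge|w|^2\ge\tau|u|^2/4$. Hence $|y|^2=-q(y)+2|u|^2\le-9q(y)/\tau$, that is,
$$|x|^2+|Wx|^2\le18\,x^\top Wx/\tau .$$
Thus $\|W\|\le18/\tau$, and $F(x)=f_i(x)+Wx-e$ is strongly monotone with modulus $\tau/18$.

Let $x^\circ$ solve the subproblem. Taking $x'=(\hat x+x^\circ)/2$ in (5.1) gives $|\hat x-x^\circ|^2\le72\varepsilon'/\tau$. We use $(\hat x,e-W\hat x)$ in place of the exact pair.

With probability at least $1-p$, all sampled $|\xi_i|$ are bounded by a polynomial in $N/(\varepsilon p)$. The numbers $1/\tau$, $1/\gamma$ and $D/\sigma$ obey such a bound as well. By (2.2), (3.5) and $|S(0)|\le2D$, so do $\|\Phi^{-1}\|$, the norm of the exact pair divided by $D$, $|e|/D$ and $V/D^2$.

An inverse polynomial value of $\varepsilon'/D^2$ therefore meets the error allowance of Lemma 5.2. It also gives the final point to within $\varepsilon D$. Each subproblem thus has polylogarithmic cost, and Theorem 5.3 applies. □

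## 6. An example

The condition $\rho=0$ extends the classical central path. Let $n_i=1$, let $T_i$ be the normal cone of $\mathbb R_+$, and consider the limiting value $\theta=1$. Then $S_i(u)=|u|$. The frames produced by (2.5) are the scalings $(x,g)\mapsto(\mu x,g/\mu)$ with $\mu>0$, and they preserve the graph of $T_i$.

Write $z_i=\sigma\Phi_i(u_0,v_0)$. Then $G_i(\xi)=|u_0+\xi|-v_0$. So $\rho_i=0$ exactly when $u_0=0$ and $v_0=\sqrt{2/\pi}$, which gives
$$x_i>0,\qquad g_i=-\frac{\sigma^2}{\pi x_i}.$$
This is the central path equation of the logarithmic barrier. For a general maximal monotone block, Theorem 3.1 plays the role that self-concordance plays for that barrier.

The constants above were chosen to keep the proofs short and are very conservative. We report no numerical experiments and make no claim about bit complexity.

## References

[1] E.D. Andersen and Y. Ye, On a homogeneous algorithm for the monotone complementarity problem, Math. Program. 84 (1999) 375–399.

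[2] A. Auslender, M. Teboulle and S. Ben-Tiba, A logarithmic-quadratic proximal method for variational inequalities, Comput. Optim. Appl. 12 (1999) 31–40.

[3] A. Bnouhachem and Th.M. Rassias, An inexact alternating direction method with SQP regularization for the structured variational inequalities, Int. J. Nonlinear Anal. Appl. 8 (2017) 269–289.

[4] J. van den Brand, A deterministic linear program solver in current matrix multiplication time, Proc. SODA, 2020.

[5] C. Chen and O.L. Mangasarian, A class of smoothing functions for nonlinear and mixed complementarity problems, Comput. Optim. Appl. 5 (1996) 97–138.

[6] M.B. Cohen, Y.T. Lee and Z. Song, Solving linear programs in the current matrix multiplication time, J. ACM 68 (2021), Article 3.

[7] S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan and G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, arXiv:2208.03811.

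[8] A. Douady and C.J. Earle, Conformally natural extension of homeomorphisms of the circle, Acta Math. 157 (1986) 23–48.

[9] S. Fitzpatrick, Representing monotone operators by convex functions, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988) 59–65.

[10] D. Gabay and B. Mercier, A dual algorithm for the solution of nonlinear variational problems via finite element approximation, Comput. Math. Appl. 2 (1976) 17–40.

[11] P. Giselsson and S. Boyd, Linear convergence and metric selection for Douglas–Rachford splitting and ADMM, IEEE Trans. Automat. Control 62 (2017) 532–544.

[12] B.S. He, L.Z. Liao, D.R. Han and H. Yang, A new inexact alternating directions method for monotone variational inequalities, Math. Program. 92 (2002) 103–118.

[13] R. Hildebrand, Canonical barriers on convex cones, Math. Oper. Res. 39 (2014) 841–850.

[14] H. Jiang, Y.T. Lee, Z. Song and S.C. Wong, An improved cutting plane method for convex optimization, convex-concave games, and its applications, Proc. STOC, 2020.

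[15] S. Kontogiorgis and R.R. Meyer, A variable-penalty alternating directions method for convex optimization, Math. Program. 83 (1998) 29–53.

[16] Y.T. Lee, Z. Song and Q. Zhang, Solving empirical risk minimization in the current matrix multiplication time, Proc. COLT, 2019.

[17] Y.T. Lee and S.S. Vempala, Tutorial on the robust interior point method, arXiv:2108.04734.

[18] P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979) 964–979.

[19] G. Lotti and F. Romani, On the asymptotic complexity of rectangular matrix multiplication, Theoret. Comput. Sci. 23 (1983) 171–185.

[20] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[21] A. Nemirovski, S. Onn and U.G. Rothblum, Accuracy certificates for computational problems with convex structure, Math. Oper. Res. 35 (2010) 52–78.

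[22] Yu. Nesterov and A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, Philadelphia, 1994.

[23] A. Seppi, G. Smith and J. Toulisse, On complete maximal submanifolds in pseudo-hyperbolic space, arXiv:2305.15103.

[24] A. Soleymani, G. Farina and P. Jaillet, Resolvent ellipsoid for Minty set inclusions, arXiv:2611.11691.

[25] V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou, New bounds for matrix multiplication: from alpha to omega, Proc. SODA, 2024.
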